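\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pub}{\mathrm{pub}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\bfseries A general existence criterion for zero-determinant strategies of patient players in discounted repeated games}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Zero-determinant (ZD) strategies let one player of a repeated game impose linear relations on the payoffs. We determine when this is possible for any finite system of relations, in any finite game with public monitoring, if payoffs are discounted and the player is sufficiently patient. We require the relations to hold even if the opponents learn her past actions, as they do under ZD strategies. First, whatever an arbitrary strategy enforces at one discount factor is enforced, at every larger one, by a ZD strategy whose actions are finitely many lotteries. Second, we give a necessary and sufficient condition on the stage game for enforceability at some discount factor below one. For rational data the condition is decidable, and the critical discount factor can be computed to any accuracy. The decision problem is PSPACE-hard when the number of relations is unbounded. Third, the condition remains exact against opponents who see only the public signals, provided that there are at most two relations or that the signals satisfy a rank condition. A three-player example shows that this proviso cannot be dropped.

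\section*{Introduction}
Press and Dyson~\cite{PD} discovered that a player of the repeated prisoner's dilemma can force a linear relation between the two payoffs, whatever her opponent does. Such zero-determinant (ZD) strategies were later constructed for many players~\cite{HWTN}, general action spaces~\cite{MH}, discounted payoffs~\cite{HTS} and noisy observations~\cite{HRZ,MMI}. Ueda and Tanaka~\cite{UT} described them by linear algebra in arbitrary finite games with public monitoring. They found that one player can enforce several relations at once, and they asked for a general criterion for the existence of ZD strategies. They also suggested that memory-one strategies should be enough in their model.

For one relation and perfect monitoring, the existence problem is solved. Ueda~\cite{U22} treated memory-one ZD strategies without discounting, and left discounting, imperfect monitoring and longer memory open. Dimou and McAvoy~\cite{DM}, whose work is closest to ours, treated arbitrary strategies with discounting. They proved that two mixed actions always suffice and that existence is decided by linear programming. Tan et al.~\cite{TSWW} reduced the search for memory-one strategies to a system of equations. For several relations, Blackwell's theorem~\cite{Bl} describes what can be approached in the undiscounted long run, and Kamble et al.~\cite{KLW} approximated the vectors that can be guaranteed under discounting. To our knowledge, no exact criterion for discounted games was known.

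With one relation, the enforceable values form an interval, and only its two endpoints have to be understood. With several, they form a convex set that may have infinitely many extreme points and an empty interior. Its boundary cannot be ignored, since even extortion in the prisoner's dilemma is a boundary case.

This paper makes four contributions. First, we prove that ZD strategies are universal: once finitely many lotteries are admitted as actions, they reproduce the control exerted by any strategy, after an arbitrarily small increase of the discount factor. Second, we give an exact and decidable criterion for a sufficiently patient player to be able to enforce a system of relations, and we prove a complexity lower bound. These two results concern control that survives disclosure of the player's past actions, and they hold for all finite games. Third, we show that hiding her actions does not enlarge the power of a patient player for one or two relations, but can do so for three. Fourth, we show that with two relations the number of lotteries is not bounded by the size of the game, and that the increase of the discount factor cannot be avoided.

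Several tools come from the theory of equilibrium payoffs. Self-generating sets, and the use of convexity to compare discount factors, are due to Abreu, Pearce and Stacchetti~\cite{APS}. Steering inside a smooth set is due to Fudenberg, Levine and Maskin~\cite{FLM}, and confining continuation values to affine subspaces to Fudenberg, Levine and Takahashi~\cite{FLT}. What we add is an induction over faces. We arrange that the continuation value leaves a face only for a face of larger dimension, which can happen only finitely often.

Unlike Ref.~\cite{UT}, we take a discount factor $\delta<1$. The consequences for $\delta=1$ are given in Discussion.

\section*{Setup}
We consider a finite $N$-player game. Player 1 has a set $A$ of $M_1$ actions, and $B$ is the set of action profiles of the other players. The payoff of player $n$ is $s_n(a,b)$. After each round, a public signal $\tau$ is drawn from a finite set with probability $W(\tau|a,b)$. Monitoring is perfect if $\tau=(a,b)$.

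In each round player 1 observes only $\omega=(a,\tau)$. Her strategy may use all her past observations and private randomization. A \emph{lottery} is a probability distribution $p$ on $A$, and we write
\[
W_p(\omega|b)\equiv p(a)W(\tau|a,b)\qquad\text{for }\omega=(a,\tau).
\]
For $f:A\times B\to\R^d$ and $0<\delta<1$, let $f(p,b)\equiv\sum_ap(a)f(a,b)$ and
\[
\langle f\rangle\equiv(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb{E}f(a_t,b_t).
\]
The payoffs of the repeated game are $e_n=\langle s_n\rangle$. A system of $d$ relations $\sum_n\alpha_{kn}e_n=v_k$ is the equation $\langle f\rangle=v$, where $f_k=\sum_n\alpha_{kn}s_n$.

\begin{definition}\label{def:enf}
A strategy of player 1 \emph{enforces} $v$ if $\langle f\rangle=v$ against all strategies of the other players, including those that depend on all past actions and signals. The set of enforceable $v$ is $K_\delta$, and $K_*\equiv\bigcup_{\delta<1}K_\delta$.
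\end{definition}

Under perfect monitoring this is the usual notion. Opponents who see only the signals and their own actions are treated in the subsection on hidden actions. Below, $\conv X$ is the convex hull of $X$ and $|\cdot|$ is the Euclidean norm.

\section*{Results}
\subsection*{Zero-determinant strategies}
Let player 1 choose lotteries $p_1,\ldots,p_J$, not necessarily distinct, and use them as her actions. She starts with lottery $j$ with probability $\mu(j)$. After using lottery $i$ and observing $\omega$, she moves to lottery $j$ with probability $\hat T(j|i,\omega)$. This is a stochastic automaton with $J$ states. Its Press--Dyson vectors, one for each $j$, have components
\[
\tilde T(j|i,b)\equiv\delta\sum_\omega W_{p_i}(\omega|b)\hat T(j|i,\omega)+(1-\delta)\mu(j)-\mathbb{I}(i=j),
\]
where $\mathbb{I}$ is the indicator function.

\begin{definition}\label{def:zd}
The automaton is a \emph{ZD strategy for $v$} if there are $c_1,\ldots,c_J\in\R^d$ such that
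\begin{equation}\label{eq:zd}
f(p_i,b)-v=\sum_jc_j\tilde T(j|i,b)\qquad\text{for all }i,b.
\end{equation}
\end{definition}

If the lotteries are the pure actions, this is the discounted form of the span condition of Ref.~\cite{UT}. The case $J=1$ gives unconditional strategies. For one relation, related identities on mixed actions and on internal states appear in Refs.~\cite{DM,U26}.

We say that $z\in\R^d$ is \emph{generated} by $X\subset\R^d$ if there are a lottery $p$ and \emph{continuations} $z_\omega\in X$ with
\begin{equation}\label{eq:gen}
z=(1-\delta)f(p,b)+\delta\sum_\omega W_p(\omega|b)z_\omega\qquad\text{for all }b.
\end{equation}
We call $X$ \emph{self-generating} if each of its points is generated by $\conv X$. The next lemma is standard in kind~\cite{APS}, and is proved in Methods.

\begin{lemma}\label{lem:basic}
\textup{(a)} $K_\delta$ is compact, convex and self-generating.

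\textup{(b)} If $X$ is bounded and self-generating, then $\conv X\subset K_\delta$.

\textup{(c)} A ZD strategy for $v$ exists if and only if $v\in\conv X$ for a finite self-generating set $X$. Given the strategy, one can take $X=\{z_1,\ldots,z_J\}$ with $z_i$ generated using $p_i$.
\end{lemma}

In particular, a ZD strategy for $v$ enforces $v$ in the sense of Definition~\ref{def:enf}.

\subsection*{Universality}
Our first main result is a converse.

\begin{proposition}\label{prop:univ}
If $v\in K_\delta$, then a ZD strategy for $v$ exists at every discount factor $\gamma\in(\delta,1)$.
\end{proposition}

For a point $v$ of a convex set $K$, define
\[
C(v)\equiv\{t(z-v):t\ge0,\ z\in K\},\qquad L(v)\equiv C(v)\cap(-C(v)).
\]
Then $C(v)$ is a convex cone, $L(v)$ is a linear subspace, and $K$ contains a neighborhood of $v$ in $v+L(v)$. The set $K\cap(v+L(v))$ is the smallest face of $K$ that contains $v$.

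\begin{lemma}\label{lem:face}
If $z\in K$, $z-v\notin L(v)$ and $0<t<1$, then $L(v+t(z-v))\supsetneq L(v)$. Hence for each $u\in C(v)\setminus L(v)$ there is $\varepsilon>0$ with $v+\varepsilon u\in K$ and $L(v+\varepsilon u)\supsetneq L(v)$.
\end{lemma}

\begin{proof}
The point $(1-t)v+tz$ can be moved within $K$ in both directions along $z-v$, by changing $t$. It can also be moved in both directions along any vector of $L(v)$, by moving $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
Take $K=K_\delta$, fix $\gamma$, and use downward induction on $\dim L(v)$. Replacing $f$ by $f-v$, assume $v=0$. Put
\[
F=K\cap L(0),\qquad\lambda=\frac\delta\gamma<1,\qquad c=\frac{1-\gamma}{1-\delta}<1.
\]
The compact set $\lambda F$ lies in the interior of $F$ relative to $L(0)$. Covering it by finitely many simplices in $F$, we obtain a finite set $Z\subset F$ with $\lambda F\subset\conv Z$.

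Each $z\in Z$ satisfies Eq.~\eqref{eq:gen} with $z_\omega\in K$. Multiplying by $c$ gives
\[
cz=(1-\gamma)f(p,b)+\gamma\sum_\omega W_p(\omega|b)\,c\lambda z_\omega .
\]
Thus $cz$ is generated at $\gamma$ by the points $c\lambda z_\omega$. If $z_\omega\in F$, this point lies in $\conv(cZ)$. Otherwise it lies in $K$, and $L(c\lambda z_\omega)\supsetneq L(0)$ by Lemma~\ref{lem:face}. By induction, it then belongs to the convex hull of a finite set that is self-generating at $\gamma$. The second case does not occur when $\dim L(0)=\dim K$, which starts the induction.

The union of $cZ$ and these finitely many finite sets is self-generating at $\gamma$, and its convex hull contains $0$. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

Therefore $K_\delta$ increases with $\delta$, and each $v\in K_*$ has a \emph{critical discount factor} $\delta_*(v)\equiv\inf\{\delta:v\in K_\delta\}$. Below it no strategy enforces $v$. Above it a ZD strategy does.

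\subsection*{Existence}
We now describe $K_*$ in terms of the stage game alone.

\begin{definition}\label{def:ctrl}
Let $v\in\R^d$, and let $L$ be a linear subspace of $\R^d$. The pair $(v,L)$ is \emph{controllable} if for every $\theta\in L$ there are a lottery $p$ and vectors $u_\omega\in\R^d$ such that
\begin{equation}\label{eq:ctrl}
f(p,b)+\sum_\omega W_p(\omega|b)u_\omega=v\qquad\text{for all }b,
\end{equation}
and each $\omega$ satisfies at least one of the following conditions.
\begin{enumerate}
\item[\textup{(I)}] $u_\omega\in L$, and $\theta\cdot u_\omega<0$ unless $\theta=0$.
\item[\textup{(II)}] $(v+\varepsilon u_\omega,L')$ is controllable for some $\varepsilon>0$ and some subspace $L'\supsetneq L$.
\end{enumerate}
\end{definition}

The recursion has at most $d+1$ levels, because (II) is impossible for $L=\R^d$. The vector $u_\omega$ is the correction that player 1 owes after observing $\omega$. Under (I), the correction stays in $L$ and points against a prescribed direction. Under (II), it leads to a target at which she can steer in more directions.

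Our second main result is the following. Its proof is given in Methods.

\begin{proposition}\label{prop:crit}
For every finite game with public monitoring and every system $\langle f\rangle=v$, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Some strategy enforces $v$ at some $\delta<1$.
\item[\textup{(ii)}] A ZD strategy for $v$ exists at every $\delta<1$ close enough to one.
\item[\textup{(iii)}] The pair $(v,L)$ is controllable for some subspace $L$.
\end{enumerate}
\end{proposition}

As an illustration, let $d=1$ and let monitoring be perfect. Put $m_-=\min_p\max_bf(p,b)$ and $m_+=\max_p\min_bf(p,b)$. The pair $(v,\R)$ is controllable exactly when $m_-<v<m_+$. If this interval is nonempty, condition (II) with $L=\{0\}$ adds its two endpoints. If it is empty, $v$ is enforceable only when $f(p,\cdot)\equiv v$ for some $p$. This is the case settled in Ref.~\cite{DM}. For an equalizer in the prisoner's dilemma, the lower endpoint is the payoff of mutual defection. There player 1 defects. If the opponent defects too, nothing is owed. If he cooperates, the target moves into the open interval.

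The criterion is effective, and it also settles the corresponding problem for linear inequalities. See Methods for the proofs of the next two propositions.

\begin{proposition}\label{prop:dec}
\textup{(a)} For given numbers of actions, signals and relations, the set of $(f,W,v)$ with $v\in K_*$ is semialgebraic, and a description of it can be computed. For rational data one can therefore decide whether $v\in K_*$, and whether any system of $d$ linearly independent payoff relations is enforceable at some $\delta<1$.

\textup{(b)} For rational data with $v\in K_*$, one can compute $\delta_*(v)$ to any prescribed accuracy.

\textup{(c)} Replace $\langle f\rangle=v$ in Definition~\ref{def:enf} by the componentwise inequality $\langle f\rangle\le v$. If player 1 can guarantee this at $\delta$, then a finite stochastic automaton guarantees it at each $\gamma\in(\delta,1)$. For rational data, it is decidable whether she can guarantee it at some $\delta<1$.
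\end{proposition}

Unless $\mathrm{P}=\mathrm{PSPACE}$, the criterion cannot be replaced by a polynomial-time test such as the one known for a single relation.

\begin{proposition}\label{prop:hard}
With $N$ part of the input, it is PSPACE-hard to decide whether player 1 can enforce $e_1=\cdots=e_N=0$ at some $\delta<1$. This holds with perfect monitoring, payoffs in $\{-1,0,1\}$, and only two players having more than one action.
\end{proposition}

\subsection*{Hidden actions}
In Ref.~\cite{UT}, each opponent sees only the signals and his own actions. Let $K^\pub_\delta$ be the set of values enforceable against all such opponents, and let $K_*^\pub=\bigcup_{\delta<1}K_\delta^\pub$. Clearly $K_\delta\subset K^\pub_\delta$. The next result, proved in Methods, limits what player 1 can gain from secrecy.

\begin{proposition}\label{prop:hidden}
\textup{(a)} Suppose that for each $\tau$ the nonzero rows of the matrix $(W(\tau|a,b))_{a\in A,b\in B}$ are linearly independent. Then $K^\pub_\delta=K_\delta$ for every $\delta$.

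\textup{(b)} If $d\le2$, or $N=2$, or $M_1\le3$, then $K_*^\pub=K_*$ for every $W$.

\textup{(c)} In every game, $K_*^\pub$ and $K_*$ have the same closure.
\end{proposition}

The rank condition in (a) holds whenever the signal reveals the action of player 1. It also holds for almost every $W$ if there are at least two signals and $B$ has at least $M_1$ elements. In cases (a) and (b), Proposition~\ref{prop:crit} is thus exact under the information structure of Ref.~\cite{UT}. The bound $d\le2$ is sharp.

\begin{proposition}\label{prop:secret}
There is a three-player game with two signals and the following properties. For every $\delta\in[1/2,1)$, a memory-one strategy of player 1 yields $e_1=e_2=e_3=0$ against all opponents who see only the signals and their own actions. No ZD strategy for these relations exists at any $\delta<1$.
\end{proposition}

\begin{proof}
Player 2 chooses $(b_1,b_2)\in\{\pm1\}^2$ and player 3 chooses $j\in\{1,2\}$. For each $i\in\{1,2\}$ and $r\in\{\pm1\}$, player 1 has the two actions below, where $\hat x_1,\hat x_2,\hat x_3$ are the unit vectors of $\R^3$.
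\[
\begin{array}{l|l|l}
\text{action}&\text{payoff vector }f&\text{signal}\\\hline
\mathrm{inspect}(i,r)&-(b_1,b_2,1)&rb_i\\
\mathrm{pay}(i,r)&4r\hat x_i+4\,\mathbb{I}(i=j)\hat x_3&+1
\end{array}
\]
After $\mathrm{inspect}(i,r)$ and signal $\tau$, let her play $\mathrm{pay}(i,r\tau)=\mathrm{pay}(i,b_i)$ with probability $1/(2\delta)$. In all other cases, including the first round, she inspects with a fresh uniform pair $(i,r)$.

Because of $r$, the signal of an inspection is independent of $i$, and hence so is the next choice of $j$. The expected payment that follows an inspection, discounted by one round, is therefore
\[
\delta\cdot\frac1{2\delta}\cdot\frac12\,(4b_1\hat x_1+4b_2\hat x_2+4\hat x_3)=(b_1,b_2,1).
\]
It cancels the payoff of that inspection, so $\langle f\rangle=0$.

It remains to show that $0\notin K_\delta$. Fix $j$ and $\rho\in\{\pm1\}$. If the opponents choose $j$ and $b_j=\rho$, every action gives $f_3-\rho f_j\ge0$, and $\mathrm{pay}(j,-\rho)$ gives a strict inequality. They can repeat this choice forever, so
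\[
K_\delta\subset\Gamma\equiv\{x:|x_1|\le x_3,\ |x_2|\le x_3\}.
\]
Suppose that $0$ is generated by $K_\delta$ using $p$. Then $-f(p,\cdot)$ takes values in $\Gamma$, so $p$ gives no weight to any payment. Eq.~\eqref{eq:gen} now takes the form
\[
(b_1,b_2,1)=\psi_1(b_1)+\psi_2(b_2),\qquad\psi_i(b_i)\in\Gamma.
\]
Each of the four vectors on the left spans an extreme ray of $\Gamma$. Thus each $\psi_i(b_i)$ lies on two different rays and is zero, a contradiction.
\end{proof}

The example uses the fact that the minimal and maximal tensor products of two square cones differ~\cite{NP}. An advantage of private strategies is also known for equilibrium payoffs~\cite{KO}.

\subsection*{Memory needed for two relations}
Consider two players with perfect monitoring, and identify the payoff plane with $\mathbb{C}$. For $0<\phi<\pi/2$, let
\[
A=\{1,\mathrm{i},-1,-\mathrm{i}\},\qquad B=\{+,-\},\qquad f(a,\pm)=a\exp(\pm\mathrm{i}\phi),
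\]
and fix a target with $0<|v|\le(1-\sin\phi)/2$. The following is proved in Methods.

\begin{proposition}\label{prop:rot}
In this game, $v\in K_\delta$ if and only if $\delta\ge\sin\phi$. If $\phi/\pi$ is irrational, no ZD strategy for $v$ exists at $\delta=\sin\phi$. At every $\delta<1$, a ZD strategy for $v$ needs at least $\pi/(\pi-2\phi)$ lotteries.
\end{proposition}

Thus Proposition~\ref{prop:univ} fails for $\gamma=\delta$. Moreover, the number of lotteries is unbounded already among $4\times2$ games, however patient the player is. Existence therefore cannot be decided by searching through automata whose size depends only on the numbers of actions.

\section*{Discussion}
We have characterized the systems of payoff relations that a patient player can enforce in the sense of Definition~\ref{def:enf}, and we have shown that ZD strategies enforce all of them. The suggestion of Ref.~\cite{UT} on memory holds in a modified form: one round of memory is enough if the player also remembers which lottery she used. We do not claim that a bounded window of past actions and signals is enough.

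Without discounting, the criterion determines existence up to boundary points. Let $Z_1$ be the set of $v$ for which Eq.~\eqref{eq:zd} can be satisfied with $\delta=1$. Replacing $\hat T$ by $\delta\hat T+(1-\delta)\mu$ shows that $K_*\subset Z_1$. Conversely, let $v$ be an interior point of $Z_1$. Given $\theta$, take an undiscounted ZD strategy for $v+\varepsilon\theta$ with small $\varepsilon>0$, and choose $i$ minimizing $\theta\cdot c_i$. Then $p_i$ and
\[
u_\omega=c_i-\sum_j\hat T(j|i,\omega)c_j-\varepsilon\theta
\]
satisfy Eq.~\eqref{eq:ctrl} and (I) with $L=\R^d$. Hence $Z_1$ and $K_*$ have the same interior. They can differ on the boundary. Tit-for-tat enforces equal payoffs in the prisoner's dilemma at $\delta=1$, whereas no strategy does so at $\delta<1$~\cite{DM}.

Two questions are not answered here. We do not decide what happens exactly at the critical discount factor. We also do not determine the boundary points of $K_*^\pub$ outside cases (a) and (b) of Proposition~\ref{prop:hidden}. By Proposition~\ref{prop:secret}, the latter will require strategies other than ZD strategies.

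\section*{Methods}
\subsection*{Proof of Lemma~\ref{lem:basic}}
(a) By Kuhn's theorem~\cite{Ku}, we may use behavior strategies. Represent such a strategy by its realization plan, which lists, for each of her finite histories, the product of the probabilities of her own actions in it. The plans form a compact convex subset of a countable product of intervals. Against fixed opponents, $\langle f\rangle$ is a continuous affine function of the plan. The plans on which all these functions agree form a compact convex set, whose image is $K_\delta$.

Let a strategy enforce $z$ and start with $p$. Suppose that $W_p(\omega|b)>0$ for some $b$. The opponents can open with $b$ and change their later play after $\omega$ only. This does not change $\langle f\rangle$, so the continuation strategy after $\omega$ enforces some $z_\omega\in K_\delta$. For all other $\omega$, put $z_\omega=z$. Then Eq.~\eqref{eq:gen} holds.

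(b) Let $v\in\conv X$. Player 1 keeps a random state $z^{(t)}\in X$, initially with finite support and mean $v$. In state $z$ she uses the lottery of Eq.~\eqref{eq:gen}. After $\omega$ she draws the next state from a finite subset of $X$ with mean $z_\omega$. Against any opponents,
\[
\mathbb{E}z^{(t)}=(1-\delta)\mathbb{E}f(a_t,b_t)+\delta\,\mathbb{E}z^{(t+1)}.
\]
Multiplying by $\delta^t$ and summing gives $\langle f\rangle=v$, because $X$ is bounded.

(c) Put $z_j=-(1-\delta)c_j$. Since $\sum_j\tilde T(j|i,b)=0$, a common shift of the $c_j$ lets us assume $\sum_j\mu(j)z_j=v$. Under this normalization, Eq.~\eqref{eq:zd} is exactly Eq.~\eqref{eq:gen} for $z_i$ and $p_i$, with continuations $\sum_j\hat T(j|i,\omega)z_j$. Conversely, given $X$, we obtain $\mu$ and $\hat T$ by writing $v$ and the continuations as convex combinations of points of $X$. \qed

\subsection*{Proof of Proposition~\ref{prop:crit}}
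Statements (i) and (ii) are equivalent by Lemma~\ref{lem:basic} and Proposition~\ref{prop:univ}.

\emph{(i) implies (iii).} Let $K=K_\delta$. We show by downward induction on $\dim L(v)$ that $(v,L(v))$ is controllable for every $v\in K$. Translate so that $v=0$, and put $L=L(0)$ and $F=K\cap L$. Given $\theta\in L$, let $z$ maximize $\theta\cdot z$ on $F$. If $\theta\ne0$, then $\theta\cdot z>0$. Take $p$ and $z_\omega\in K$ as in Eq.~\eqref{eq:gen}, and set
\[
u_\omega=\frac{\delta z_\omega-z}{1-\delta}.
\]
Then Eq.~\eqref{eq:ctrl} holds, and $u_\omega\in C(0)$ because $-z\in L$.

If $u_\omega\in L$, then $z_\omega\in F$. Hence $\theta\cdot u_\omega\le-\theta\cdot z$, and (I) holds. If $u_\omega\notin L$, then Lemma~\ref{lem:face} and the induction hypothesis give (II). The latter case does not occur when $\dim L=\dim K$.

\emph{(iii) implies (i).} Let $D_r=\{z\in L:|z|\le r\}$. We prove the following by downward induction on $\dim L$: if $(v,L)$ is controllable, there is $r>0$ such that $v+D_r\subset K_\gamma$ for all $\gamma<1$ close enough to one. Again let $v=0$.

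The inequalities in (I) are strict, and the unit sphere of $L$ is compact. We can therefore choose $\eta>0$ and finitely many solutions $(p,u)$ of Eq.~\eqref{eq:ctrl}, with each $\omega$ labeled (I) or (II), such that for every $\theta\in L$ one of them satisfies
\begin{equation}\label{eq:drift}
\theta\cdot u_\omega\le-\eta|\theta|\qquad\text{for all }\omega\text{ labeled (I)}.
\end{equation}
If $L=\{0\}$, one solution suffices. Let $U$ bound all the $|u_\omega|$.

Consider each of the finitely many labels (II), with its number $\varepsilon$. Since $L'\supsetneq L$, the induction hypothesis allows us to fix a common $r\in(0,\eta/2]$ such that
\begin{equation}\label{eq:slack}
\varepsilon u_\omega+(1+\varepsilon)D_r\subset K_\gamma
\end{equation}
for all these labels and all $\gamma$ close to one.

Write $h=1-\gamma$. For $z\in D_r$, choose the solution that satisfies Eq.~\eqref{eq:drift} with $\theta=z$. By Eq.~\eqref{eq:ctrl}, $z$ is generated at $\gamma$ by
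\[
z_\omega=(z+hu_\omega)/\gamma .
\]
For a label (I), we have $z_\omega\in L$ and
\[
|z+hu_\omega|^2\le|z|^2-2h\eta|z|+h^2U^2\le\max\{0,\,r^2-4hr^2\}+h^2U^2.
\]
Here we used convexity in $|z|\in[0,r]$ and $\eta\ge2r$. For small $h$ the right-hand side is at most $(1-h)^2r^2$, so $z_\omega\in D_r$.

For a label (II), put $t=h/(\gamma\varepsilon)$, which is at most one for small $h$. Then
\[
z_\omega=(1-t)z+t\bigl(\varepsilon u_\omega+(1+\varepsilon)z\bigr)\in\conv(D_r\cup K_\gamma)
\]
by Eq.~\eqref{eq:slack}. The bounds on $h$ do not depend on $z$. Hence $D_r\cup K_\gamma$ is self-generating at $\gamma$, and Lemma~\ref{lem:basic}(b) gives $D_r\subset K_\gamma$. \qed

\subsection*{Proof of Proposition~\ref{prop:dec}}
We use Tarski's theorem~\cite{Ta}: every first-order formula over the ordered field of real numbers can be effectively converted to an equivalent formula without quantifiers.

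(a) Represent a subspace by its orthogonal projection matrix. By downward induction on $k$, Definition~\ref{def:ctrl} expresses ``$\dim L=k$ and $(v,L)$ is controllable'' as a first-order formula in $(f,W,v,L)$. The same is then true of statement (iii) of Proposition~\ref{prop:crit}. We may also quantify over $v$ and over coefficient matrices $(\alpha_{kn})$ of rank $d$.

(b) Let $H$ bound the absolute values of the components of $f$. For each $t$, consider the plans for which the first $t$ terms of $\langle f\rangle$ sum to within $\delta^tH$ of $v$, in each component and against all pure strategies of the opponents. These sets are compact and nested, and their intersection consists of the plans that enforce $v$. Nonemptiness of each set is a finite linear feasibility problem. We can therefore enumerate the rational $\delta$ with $v\notin K_\delta$.

For fixed $J$ and rational $\gamma$, the existence of a ZD strategy is a first-order sentence. We can therefore also enumerate the rational $\gamma$ at which one exists. By Proposition~\ref{prop:univ}, the first list, with $0$ added, has supremum $\delta_*(v)$, and the second has infimum $\delta_*(v)$. We run both enumerations until the bounds are close enough.

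(c) The proofs above apply to an arbitrary function $f$. For $M\ge0$, enlarge the game so that player 1 chooses $a$ together with a map $\xi:B\to\{0,M\}^d$. Replace $f$ by $f(a,b)+\xi(b)$, and keep the signals. A strategy that enforces $v$ in this game guarantees $\langle f\rangle\le v$ in the original one.

Conversely, increase $H$ so that $v\in[-H,H]^d$, and let $X$ be the set of upper bounds in this cube that she can guarantee at $\delta$. Let a strategy guarantee $z\in X$ and start with $p$. Define $z_\omega\in X$ as the componentwise supremum of its continuation values after $\omega$. The opponents can approach these suprema in any one component, so
\[
z-(1-\delta)f(p,b)-\delta\sum_\omega W_p(\omega|b)z_\omega\in[0,2H]^d\qquad\text{for all }b.
\]
For $M=2H/(1-\delta)$, this difference equals $(1-\delta)\mathbb{E}\xi(b)$ for a suitable random $\xi$ independent of $a$. Hence $X$ is self-generating in the enlarged game.

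Thus she can guarantee $\langle f\rangle\le v$ at $\delta$ if and only if she can enforce $v$ at $\delta$ in the enlarged game for some $M$. Both claims follow from Proposition~\ref{prop:univ} and part (a), with one more quantifier for $M$. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}}
It is PSPACE-complete to decide the truth of a quantified Boolean formula $Q_1x_1\cdots Q_mx_m\,\Phi$~\cite{SM}. Since PSPACE is closed under complement, we may take $\Phi$ to be a disjunction of terms, each a conjunction of literals. As in Statman's reduction for intuitionistic logic~\cite{St}, literals will act as accumulated assumptions.

Let $N=d=3m+1$. The coordinates, and their unit vectors, are named $t_1,\ldots,t_{m+1}$ and $\ell$, where $\ell$ runs over the $2m$ literals. Player 2 has the actions \emph{start}, \emph{audit}, and one action for each literal. Player 1 has the following actions and payoff vectors.
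\begin{itemize}
\item \emph{Idle} gives $-t_1$ against start, and $0$ otherwise.
\item \emph{Burn $\ell$} always gives $\ell$.
\item \emph{Move $(k,S)$}, for $k\le m$, gives $t_k-t_{k+1}-\ell$ against a literal $\ell\in S$, and $t_k$ otherwise. If $Q_k=\exists$, then $S$ is $\{x_k\}$ or $\{\neg x_k\}$. If $Q_k=\forall$, then $S=\{x_k,\neg x_k\}$.
\item A \emph{term} $G$ of $\Phi$ gives $t_{m+1}+\sum_{\ell\in G}\ell$ against audit, and $t_{m+1}$ otherwise.
\end{itemize}
A \emph{position} $\rho$ of level $k\le m+1$ consists of one literal for each of $x_1,\ldots,x_{k-1}$. It is true if the remaining quantified formula is true. Put $y_\rho=t_k+\sum_{\ell\in\rho}\ell$.

\emph{Suppose that the formula is true.} Let $\kappa=m2^{m+2}$ and $\delta=1-1/\kappa$. Let $X$ consist of $0$, all $\kappa\ell$, and all $2^ky_\rho$ with $\rho$ a true position of level $k$. For each $y\in X$ we choose an action $a$ such that $y-f(a,b)\in\delta\conv X$ for all $b$.

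At $0$ we choose idle, and at $\kappa\ell$ we burn $\ell$. At $2^ky_\rho$ with $k\le m$, we choose a move $(k,S)$ such that $\rho\cup\{\ell\}$ is true for all $\ell\in S$. For $k=m+1$ we choose a term contained in $\rho$. In these last two cases,
\[
y-f(a,b)=(1-2^{-k})y+y',
\]
where $y'$ is either $y_{\rho\cup\{\ell\}}$ with $\ell\in S$ or a sum of at most $m$ literals. This is a nonnegative combination of points of $X$ with total weight at most $1-2^{-k-1}\le\delta$, as required. Thus $(1-\delta)X$ is self-generating, and $0\in K_\delta$.

\emph{Suppose that the formula is false.} Fix any $\delta$. All payoffs against audit are nonnegative, so $K_\delta$ lies in the nonnegative orthant. If $z\in K_\delta$ is generated using $p$, then by convexity
\[
z^b\equiv\bigl(z-(1-\delta)f(p,b)\bigr)/\delta\in K_\delta\qquad\text{for all }b.
\]
In particular, the supports of $z^{\rm audit}$ and $f(p,{\rm audit})$ are contained in that of $z$.

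Let $\rho$ be a false position of level $k$. We claim that every $z\in K_\delta$ supported on $\{t_1,\ldots,t_k\}\cup\rho$ has zero $t_k$-coordinate, and we use downward induction on $k$. If the claim fails, choose such a $z$ with the largest $t_k$-coordinate. Comparison with $z^{\rm audit}$ shows that $f(p,{\rm audit})$ has a positive $t_k$-coordinate.

If $k=m+1$, then $p$ uses a term. By the observation on supports, this term is contained in $\rho$, so $\rho$ is true, a contradiction. If $k\le m$, then $p$ uses a move $(k,S)$, and $\rho\cup\{\ell\}$ is false for some $\ell\in S$. By the same observation, $p$ uses no action that can have a positive $t_{k+1}$-coordinate. Hence $z^\ell$ has a positive $t_{k+1}$-coordinate. Against $\ell$, negative payoffs occur only in the coordinates $t_{k+1}$ and $\ell$. So $z^\ell$ is supported on $\{t_1,\ldots,t_{k+1}\}\cup\rho\cup\{\ell\}$, contrary to the induction hypothesis. This proves the claim.

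If $0\in K_\delta$, then $0$ must be generated using idle, and $z^{\rm start}$ is a positive multiple of $t_1$. This contradicts the claim for the empty position. \qed

\subsection*{Proof of Proposition~\ref{prop:hidden}}
For a strategy of player 1 that starts with $p$, let $V_\omega(\beta)$ be its continuation value after $\omega$ against the continuation play $\beta$ of the opponents.

(a) Let the strategy enforce a point of $K^\pub_\delta$. The opponents can open with $b$ and change their play from $\beta$ to $\beta'$ after the signal $\tau$ only. Hence
\[
\sum_aW(\tau|a,b)\,p(a)\bigl[V_{(a,\tau)}(\beta)-V_{(a,\tau)}(\beta')\bigr]=0\qquad\text{for all }b,\tau.
\]
By the rank condition, $V_\omega$ is constant for every $\omega$ that can occur. Thus $K_\delta^\pub$ is self-generating, and Lemma~\ref{lem:basic}(b) applies.

For (b) and (c), let $K\supset K^\pub_\delta$ be the set of values enforceable at $\delta$ against all \emph{fixed sequences} $b_0,b_1,\ldots$. It is compact and convex, by the argument for Lemma~\ref{lem:basic}(a). We take $C(v)$ and $L(v)$ with respect to this set.

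\begin{lemma}\label{lem:codim}
If $v\in K$ and $\dim K-\dim L(v)\le2$, then $(v,L(v))$ is controllable.
\end{lemma}

\begin{proof}
Use downward induction on $\dim L(v)$. Let $v=0$, $L=L(0)$ and $C=C(0)$. Given $\theta\in L$, let $z$ maximize $\theta\cdot z$ on $K\cap L$. Take a strategy that enforces $z$ against fixed sequences, and let $p$ be its first lottery.

For $q\in\R^B$, possibly with negative entries, define
\[
w_\omega(q)=\sum_bq_bW_p(\omega|b),\qquad g(q)=-\sum_bq_bf(p,b),\qquad\sigma(q)=\sum_bq_b=\sum_\omega w_\omega(q).
\]
By linearity, every sequence $\beta$ satisfies
\begin{equation}\label{eq:signed}
\sigma(q)z+(1-\delta)g(q)=\delta\sum_\omega w_\omega(q)V_\omega(\beta).
\end{equation}
Thus $g$ vanishes on the common kernel of the $w_\omega$. The polyhedral cone $Q=\{q:w_\omega(q)\ge0\text{ for all }\omega\}$ contains the unit vectors. It is generated by that kernel and by finitely many vectors $q^j$ with $\sigma(q^j)=1$.

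For $q=q^j$, the sum in Eq.~\eqref{eq:signed} is the value of a mixture of continuation strategies. It does not depend on $\beta$, so it is a point $z^j\in K$. Therefore
\[
g(q^j)=\frac{\delta z^j-z}{1-\delta}\in C .
\]
If $g(q^j)\in L$ and $\theta\ne0$, then $z^j\in K\cap L$, and so $\theta\cdot g(q^j)\le-\theta\cdot z<0$.

Let $E$ be the span of $L$ and the $g(q^j)$. Then $g$ takes values in $E$, and $k\equiv\dim(E/L)\le2$. The images of the $g(q^j)$ generate a cone that spans $E/L$. It contains no line, because $C\cap(-C)=L$. In dimension at most two, such a cone is simplicial. Hence there are linearly independent functionals $\ell_1,\ldots,\ell_k$ on $E$, with common kernel $L$, such that
\[
\{u\in E:\ell_1(u),\ldots,\ell_k(u)\ge0\}=L+\sum_j\R_{\ge0}\,g(q^j)\subset C .
\]
If $\theta\ne0$, also put $\ell_0(u)=-\theta\cdot u+M\sum_{i=1}^k\ell_i(u)$. For large $M$ there is $\eta>0$ with $\ell_0(g(q^j))\ge\eta$ for all $j$. Since $\ell_0$ does not vanish on $L$, it is independent of $\ell_1,\ldots,\ell_k$. Complete these functionals to a coordinate system on $E$.

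By Farkas' lemma, a linear functional that is nonnegative on $Q$ is a nonnegative combination of the $w_\omega$. Apply this to $\ell_i\circ g$ for $1\le i\le k$, and to $\ell_0\circ g-\eta\sigma$ if $\theta\ne0$. Each remaining coordinate of $g$ is a linear combination of the $w_\omega$, since it vanishes on their common kernel. Collecting the coefficients, we obtain $u_\omega\in E$ with
\[
g=\sum_\omega w_\omega u_\omega,\qquad\ell_i(u_\omega)\ge0\quad(1\le i\le k),\qquad\ell_0(u_\omega)\ge\eta\quad(\text{if }\theta\ne0).
\]
The first identity is Eq.~\eqref{eq:ctrl}. If $u_\omega\in L$, then (I) holds. Otherwise $u_\omega\in C\setminus L$, and (II) follows from Lemma~\ref{lem:face} and the induction hypothesis.
\end{proof}

A constant sequence $b$ shows that $K\subset\conv\{f(a,b):a\in A\}$. Since $f$ is a linear image of $(s_1,\ldots,s_N)$, we have $\dim K\le\min\{d,N,M_1-1\}$. In case (b), Lemma~\ref{lem:codim} therefore applies to every point of $K$, and Proposition~\ref{prop:crit} gives $K\subset K_*$. In general, the lemma applies to the relative interior of $K$, which is dense in $K$. This proves (c). \qed

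\subsection*{Proof of Proposition~\ref{prop:rot}}
Let $z$ be generated using a lottery with mean $w\in\mathbb{C}$, and put $u=(1-\delta)w$. The mean continuations after $b=\pm$ are $z^\pm=(z-u\exp(\pm\mathrm{i}\phi))/\delta$. They satisfy
\begin{equation}\label{eq:rot}
\frac{\delta^2}2\bigl(|z^+|^2+|z^-|^2\bigr)=|z|^2\sin^2\phi+|u-z\cos\phi|^2 .
\end{equation}
If $v\in K_\delta$, then applying this to a point of largest modulus in $K_\delta$ gives $\delta\ge\sin\phi$.

For $\delta=\sin\phi$ and $|z|=|v|$, the choice $u=z\cos\phi$ is feasible, since it gives $|w|\le1/2$. It yields $z^\pm=z\exp(\mp\mathrm{i}(\pi/2-\phi))$. The circle $|z|=|v|$ is thus self-generating. Larger discount factors are covered by Proposition~\ref{prop:univ}.

Now take a ZD strategy for $v$, with the finite set $X$ of Lemma~\ref{lem:basic}(c). Suppose that $\delta=\sin\phi$, and let $z\in X$ have largest modulus. Eq.~\eqref{eq:rot} forces $u=z\cos\phi$. Then $z^-$ is a point of $\conv X$ of largest modulus, so it lies in $X$. Repeating the argument shows that $X$ contains the whole orbit of $z$ under rotation by $\pi/2-\phi$. This is impossible if $\phi/\pi$ is irrational.

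Finally, let $\delta$ be arbitrary. For a unit vector $\theta$ with $\theta\cdot v>0$, choose $z_i\in X$ maximizing $\theta\cdot z_i$. Eq.~\eqref{eq:gen} gives $\theta\cdot f(p_i,\pm)\ge\theta\cdot z_i>0$. Hence the mean of $p_i$ is nonzero and makes an angle less than $\pi/2-\phi$ with $\theta$. One lottery therefore serves an arc of directions of length at most $\pi-2\phi$, while an arc of length $\pi$ must be served. \qed

\begin{thebibliography}{99}
\bibitem{PD} Press WH, Dyson FJ. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. Proc Natl Acad Sci USA. 2012;109:10409.
\bibitem{HWTN} Hilbe C, Wu B, Traulsen A, Nowak MA. Cooperation and control in multiplayer social dilemmas. Proc Natl Acad Sci USA. 2014;111:16425.
\bibitem{MH} McAvoy A, Hauert C. Autocratic strategies for iterated games with arbitrary action spaces. Proc Natl Acad Sci USA. 2016;113:3573.
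\bibitem{HTS} Hilbe C, Traulsen A, Sigmund K. Partners or rivals? Strategies for the iterated prisoner's dilemma. Games Econ Behav. 2015;92:41.
\bibitem{HRZ} Hao D, Rong Z, Zhou T. Extortion under uncertainty: zero-determinant strategies in noisy games. Phys Rev E. 2015;91:052803.
\bibitem{MMI} Mamiya A, Miyagawa D, Ichinose G. Conditions for the existence of zero-determinant strategies under observation errors in repeated games. J Theor Biol. 2021;526:110810.
\bibitem{UT} Ueda M, Tanaka T. Linear algebraic structure of zero-determinant strategies in repeated games. PLOS ONE. 2020;15:e0230973. arXiv:1807.00472.
\bibitem{U22} Ueda M. Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games. 2022. arXiv:2205.14799.
\bibitem{DM} Dimou N, McAvoy A. Expectation-enforcing strategies for repeated games. 2025. arXiv:2511.19828.
\bibitem{TSWW} Tan R, Su Q, Wu B, Wang L. Payoff control in repeated games. 2021. arXiv:2108.12644.
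\bibitem{Bl} Blackwell D. An analog of the minimax theorem for vector payoffs. Pacific J Math. 1956;6:1.
\bibitem{KLW} Kamble V, Loiseau P, Walrand J. An approximate dynamic programming approach to repeated games with vector losses. 2016. arXiv:1603.04981.
\bibitem{APS} Abreu D, Pearce D, Stacchetti E. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica. 1990;58:1041.
\bibitem{FLM} Fudenberg D, Levine DK, Maskin E. The folk theorem with imperfect public information. Econometrica. 1994;62:997.
\bibitem{FLT} Fudenberg D, Levine DK, Takahashi S. Perfect public equilibrium when players are patient. Games Econ Behav. 2007;61:27.
\bibitem{U26} Ueda M. Feedback autocratic strategies in stochastic games. 2026. arXiv:2610.36683.
\bibitem{NP} Namioka I, Phelps RR. Tensor products of compact convex sets. Pacific J Math. 1969;31:469.
\bibitem{KO} Kandori M, Obara I. Efficiency in repeated games revisited: the role of private strategies. Econometrica. 2006;74:499.
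\bibitem{Ku} Kuhn HW. Extensive games and the problem of information. In: Contributions to the Theory of Games II. Princeton University Press; 1953.
\bibitem{Ta} Tarski A. A Decision Method for Elementary Algebra and Geometry. University of California Press; 1951.
\bibitem{SM} Stockmeyer LJ, Meyer AR. Word problems requiring exponential time. In: Proceedings of the Fifth ACM Symposium on Theory of Computing; 1973.
\bibitem{St} Statman R. Intuitionistic propositional logic is polynomial-space complete. Theor Comput Sci. 1979;9:67.
\end{thebibliography}

\end{document}
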